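# THE PRICE OF A LOOKUP TABLE: THREE MEMORY–REGRET LAWS FOR SEQUENCE LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequence layer with bounded state cannot compete with a table that memorizes its whole stream. We ask what it costs to compete with the best table of $s$ entries. The setting is squared loss, scalar values in $[-1,1]$, $T$ rounds and a vocabulary of at least $2T$ keys. For layers with $m$ bits of state, $s\le m\le T$, we determine the minimax regret up to factors polylogarithmic in $T$ and the vocabulary size. There are three answers. Deterministic layers pay $sT/m$. Randomized layers pay $s\sqrt{T/m}+Ts^2/m^2$ when the stream may react to their past predictions. On streams fixed in advance they pay $s\sqrt{T/m}$, provided $m$ exceeds $s$ by a polylogarithmic factor. The lower bounds hold for every update rule, and explicit caches attain all three rates. Comparator size alone therefore does not determine the state a layer needs. Against a table with a single entry, polylogarithmic regret requires nearly linear state, and on reactive streams every fixed state size suffers linear regret.

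## 1 INTRODUCTION

How much state does it take to remember the few associations that matter? Anonymous (2026) scores a causal sequence layer as an online learner on its own key–value stream. Theorem 3.3 of that paper shows that a layer with bounded state has linear regret against the *memorizing comparator*, which stores every pair. The paper reads this as a pricing rule: more state buys a larger comparator class.

A comparator that stores everything hides part of the price, because it never has to choose what to keep. We limit it to $s$ entries, chosen in hindsight. Storing such a table takes about $s$ words. Finding it as the stream goes by is a separate cost, which we determine (Table 1).

- **Lower bounds for every update rule** (§3). An $m$-bit layer has regret $\Omega(s\sqrt{T/m})$, even if the table fits in its state many times over. If the stream reacts to past predictions, the regret is also $\Omega(Ts^2/m^2)$. Neither bound loses a logarithm.
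- **Layers that attain them** (§4). Among deterministic layers, remembering only the current block of tokens is optimal up to logarithms. Two randomized caches attain the other two rates.
- **State also pays for the regret rate** (Corollary 3.4). Against one entry on a fixed stream, polylogarithmic state gives $\tilde O(\sqrt T)$ regret. Polylogarithmic regret needs almost as much state as attention keeps.

Table 1: **Minimax regret against $s$-entry tables with $m$ bits**, for $s\le m\le T$, up to polylogarithmic factors. †: the upper bound needs $m\ge s\cdot\mathrm{polylog}$.

| Layer | Stream | Regret | Attained by |
|---|---|---|---|
| deterministic | any | $sT/m$ | block cache |
| randomized | adaptive | $s\sqrt{T/m}+Ts^2/m^2$ | scout cache |
| randomized | oblivious | $s\sqrt{T/m}$ † | tier cache |

## 2 LOOKUP TABLES AS COMPARATORS

**Setting.** The horizon $T\ge2$ is known. Keys come from a finite set $\mathcal K$ with $|\mathcal K|\ge 2T$, for example a set of unit vectors. Put $w=\lceil\log_2(T|\mathcal K|)\rceil$. In round $t$ the layer sees $k_t$, predicts $\hat v_t\in[-1,1]$, sees $v_t\in[-1,1]$ and loses $\frac12(\hat v_t-v_t)^2$. Let $\mathcal F_s$ be the set of maps $\mathcal K\to[-1,1]$ with at most $s$ nonzero entries. The in-context regret is

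$$R_T=\sum_{t\le T}\tfrac12(\hat v_t-v_t)^2-\min_{f\in\mathcal F_s}\sum_{t\le T}\tfrac12(f(k_t)-v_t)^2 .$$

The case $s=T$ is the memorizing comparator.

**Definition 2.1 (Layers and streams).** *An $m$-bit layer has states $Z_t\in\{0,1\}^m$, with $Z_0$ fixed, and arbitrary rules*

$$\hat v_t=\mathrm{pred}_t(Z_{t-1},k_t,\omega),\qquad Z_t=\mathrm{update}_t(Z_{t-1},k_t,v_t,\omega),$$

*where $\omega$ is a random seed. A deterministic layer ignores $\omega$. An oblivious stream is fixed in advance. An adaptive stream chooses $(k_t,v_t)$ as a function of $\hat v_1,\dots,\hat v_{t-1}$.*

Write $V^{\rm det}$, $V^{\rm ad}$ and $V^{\rm obl}$ for the minimax values of $\mathbb E R_T$ in the three rows of Table 1. Adaptive streams are a worst-case model of generation, where outputs influence later inputs. The lower bounds give the layer its clock and seed for free. Our constructions use only fresh coins and count their clocks and hash functions as state.

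**Gains.** Predicting $a$ instead of $0$ earns the *gain* $g(a,v)=v^2-(a-v)^2=2av-a^2\le1$. Thus $2R_T$ is the best table's total gain minus the layer's. On a list $I$ of $n$ values with sum $x$, the best constant gains

$$H(I)=x^2/n\le n,\qquad H(\emptyset)=0 .$$

Since $H$ is a maximum of sums, it is subadditive over partitions of $I$.

## 3 THE THREE MEMORY–REGRET LAWS

Throughout, $1\le s\le m\le T$, and $c,C$ and all implied constants are absolute. Proofs are in Appendix A.

### 3.1 UPPER BOUNDS: WHAT RANDOMNESS BUYS

**Theorem 3.1 (Three caches).**

(a) $V^{\rm det}\le Cw^2\,sT/m$.

(b) $V^{\rm ad}\le Cw^3\,s\sqrt{T/m}+Cw^8\,Ts^2/m^2$.

(c) *If $m\ge Csw^6$, then* $V^{\rm obl}\le Cw^4\,s\sqrt{T/m}$.

### 3.2 LOWER BOUNDS: THE COST OF FINDING THE TABLE

**Theorem 3.2 (Every update rule).**

(a) $V^{\rm det}\ge sT/\big(2(m+\log_2T+1)\big)$.

(b) $V^{\rm ad}\ge c\,\big(s\sqrt{T/m}+Ts^2/m^2\big)$.

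(c) $V^{\rm obl}\ge c\,s\sqrt{T/m}$.

Part (c) hides a few biased keys among many unbiased ones. Part (b) makes the layer repeat that search indefinitely. The stream keeps a pool of keys too large to remember, and suspends a key's bias once the layer bets on it. The layer earns $O(1)$ per discovery, while the table earns throughout the search.

**Remark 3.3 (Scope).** Theorem 3.1(c) needs some condition on $m/s$. Give $s$ keys fixed, independent, uniform values in $[-1,1]$, and present a uniformly random one each round. Shannon's rate–distortion lower bound and convexity give $\mathbb ER_T\ge T4^{-m/s}/(\pi e)$. For values in $\mathbb R^{d_v}$, Theorem 3.2 holds unchanged by using one coordinate. Theorem 3.1 applies coordinatewise, at a factor $d_v$ in both state and regret.

**Corollary 3.4 (One entry).** *Let $s=1$. On oblivious streams, $O(w^6)$ bits suffice for expected regret $O(w\sqrt T)$. An $m$-bit layer with $m\le T$ and worst-case expected regret $R$ must have $m=\Omega(T/R^2)$. On adaptive streams its worst-case expected regret is $\Omega(T/m^2)$.*

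## 4 LAYERS THAT ATTAIN THE BOUNDS

We round values to the nearest multiple of $1/T$. This changes $R_T$ by at most $1$ and lets sums be stored exactly in $O(w)$ bits.

### 4.1 A WEALTH PREDICTOR, AND THE BLOCK CACHE

A cache must try out many useless keys, so a trial has to be almost free. An *entry* for key $y$ is opened at the end of a round with key $y$. Until it is closed, it records the count $n$ and sum $x$ of the later values of $y$. A *prefix* of an entry is an initial segment of the occurrences it records.

Put $\varepsilon=1/(32T^2)$ and $\lambda=\lceil 3+8\ln((2T+1)/\varepsilon^2)\rceil=O(w)$. A key with no open entry stores nothing and is predicted $0$. A key with open entries has a *purse* $W$, initially $1$, and each entry has a *stake* $u$.

To predict, place mass $W$ at $0$. For each open entry and each multiple $a\in[-1,1]$ of $1/T$, place mass $u\,e^{(2ax-a^2n)/8}/(2T+1)$ at $a$. Predict the mass-weighted mean. After seeing the value, do the following for this key:

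1. Update the counts and sums.
2. Move a fraction $\varepsilon$ of each entry's mass to the purse, by scaling its stake.
3. Delete closed entries, and give each new entry a fraction $\varepsilon$ of the purse as its stake.
4. Round the purse and stakes down, with relative error at most $\varepsilon$.

An entry closed during another key's round is simply deleted.

**Lemma 4.1 (Wealth predictor).** *Suppose at most $T$ entries open per round. The predictor uses $O(w)$ bits per open entry. If $y$ occurs $n_y$ times, then for every family $\mathcal D$ of disjoint prefixes of its entries, the gain on $y$ is at least*

$$\sum_{I\in\mathcal D}\big(H(I)-\lambda+2\big)-n_y/T .$$

The *solo predictor* on a run $I$ of occurrences of one key predicts $0$ at the first occurrence and then opens a single entry. Dropping one value lowers $H$ by at most $1$, so its gain satisfies

$$G(I)\ \ge\ \max\{-|I|/T,\ H(I)-\lambda\}. \tag{1}$$

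The **block cache** cuts time into blocks of $M$ rounds. In each block it runs a fresh solo predictor for every key that appears.

### 4.2 THE SCOUT CACHE: BETS THE STREAM CANNOT ANTICIPATE

An adaptive stream can abandon a key as soon as the layer shows interest in it. We therefore observe keys silently and let each observer act only once.

Let $D=\lfloor\log_2T\rfloor+1$. The parameters are a capacity $M$, a rate $p\le1/D$ and an epoch length $\tau=\lceil M/(pD)\rceil$.

A *spell* is a maximal run of consecutive occurrences of one key, within one epoch, during which the key stays out of the cache. At each occurrence in a spell, one *window* of each length $d\in\{1,2,4,\dots,2^{D-1}\}$ begins. It consists of $d$ consecutive occurrences, and is cut short if the spell ends first. Otherwise it is *complete*. Each window starts the following scouts, using independent coins.

- For each $i\le d$, with probability $p/d$, it starts a **bettor**. The bettor runs the window's solo predictor silently and submits only its $i$-th prediction, as a bet.
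- With probability $p$, it starts a **watcher**. If the window $I$ completes, the watcher nominates the key with probability $(H(I)-\lambda)_+/d$.

Scouts are deleted when their window ends. A nominated key enters the cache, which is first emptied if it holds $M$ keys.

A cached key is predicted by a solo predictor for its current stay. An uncached key is predicted by the sum of this round's bets divided by $D$, or by $0$ if there are more than $D$ bets. If more than $24M$ scouts start in one epoch, the layer halts and predicts $0$ from then on.

### 4.3 THE TIER CACHE: EVICTIONS TRIGGERED BY OTHER KEYS

On an oblivious stream, a useful key should eventually be sampled at a moment from which it survives. The difficulty is that admitting a key can change later evictions. We let only a small random set of keys cause evictions.

The parameters are $p,q\in(0,1]$, with $1/q$ a power of two. Put $h_j=2^{j+1}\lambda$, and let $L\ge1$ be least with $h_L\ge\lambda/p$. There are tiers $0,\dots,L$, each holding at most one entry per key. Each tier has its own independent hash function, which *marks* keys with probability $q$, $4w$-wise independently. All entries feed the wealth predictor. After the counts are updated, a round proceeds as follows.

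1. If the current key has an entry in tier $j<L$ with $H\ge h_j$, that entry closes and the key *arrives* at tier $j+1$.
2. With probability $p$, the key also arrives at tier $0$.
3. If the key arrives at a tier where it is marked, the tier is *flushed*: all its entries close. If it arrives unmarked, it opens an entry there unless it already has one.

The cache halts and predicts $0$ if a tier reaches $\lceil16w/q\rceil$ entries. The full layer runs $w$ independent copies and averages their predictions with weights proportional to $e^{\text{gain}/8}$.

## 5 RELATED WORK

**Recall capacity.** Arora et al. (2024), Jelassi et al. (2024) and Anonymous (2026) prove recall limits that apply when the data to be recalled exceed the state. Theorem 3.2 concerns the opposite regime, where the comparator fits. TALLY (2026) retains evicted tokens in a Misra–Gries summary and gives heavy-hitter guarantees. Bhattacharjee & Mahajan (2022) compete with a given set of retention policies, counting stored facts separately from auxiliary state.

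**Memory-bounded online learning.** For $n$ unstructured experts, the oblivious regret is $\tilde\Theta(\sqrt{nT/m})$ (Srinivas et al., 2022; Peng & Zhang, 2023; Peng & Rubinstein, 2023). Against adaptive adversaries, sublinear regret takes about $\sqrt n$ bits (Peng & Rubinstein, 2023). The class $\mathcal F_s$ has $\binom{|\mathcal K|}{s}$ supports, so those upper bounds do not give our rates. Peng & Rubinstein ask for the tradeoffs of structured classes. We know of no earlier answer for sparse tables.

**Techniques.** Lemma A.1 adapts the hide-and-seek argument of Shamir (2014). For $s=1$, the instance in Theorem 3.2(c) is that problem presented one coordinate at a time. Theorem 3.2(a) is a counting argument; see Woodruff et al. (2023) for deterministic bounds for experts. Our rates $T/m$ and $\sqrt{T/m}$ parallel the errors of Misra & Gries (1982) and Charikar et al. (2002).

Two ideas come from Peng & Rubinstein: attacking what the learner reveals, and making good experts passive in eviction. They remove the learner's prior knowledge with a direct-product theorem. We instead activate a random number of keys, as in the conditioning argument of Raghavendra & Tan (2012). Random admission is the sample-and-hold method of Estan & Varghese (2002). The wealth predictor is exponential weighting with sharing (Herbster & Warmuth, 1998; Cesa-Bianchi & Lugosi, 2006).

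## 6 OUTLOOK

For lookup tables, the state a layer needs depends on the target regret, on access to randomness and on feedback, as well as on the table's size. We have not optimized the logarithmic factors, and the caches are untested in trained networks. The oblivious rate for $s\le m<Csw^6$ and the sharp dependence on $d_v$ remain open.

## REFERENCES

Anonymous. In-context regret: Sequence models are online learners. Under review at ICLR 2027, 2026.

S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. In *ICML*, 2024.

M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. In *FOCS*, 1994.

R. Bhattacharjee and G. Mahajan. Learning what to remember. In *ALT*, 2022.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

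C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

S. Jelassi, D. Brandfonbrener, S. M. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. In *ICML*, 2024.

J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2), 1982.

B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023.

B. Peng and F. Zhang. Online prediction in sub-linear space. In *SODA*, 2023.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*, 2014.

V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *STOC*, 2022.

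TALLY. Which evicted tokens should a constant-memory model keep? Heavy-hitter guarantees for streaming attention. arXiv:2612.23871, 2026.

D. P. Woodruff, F. Zhang, and S. Zhou. On robust streaming for learning with experts: Algorithms and lower bounds. In *NeurIPS*, 2023.

## A PROOFS

### A.1 PRELIMINARIES

For the randomized lower bounds we fix the seed and use a random stream whose rule does not depend on it. Averaging over the seed and then fixing the stream's coins gives a stream as in Definition 2.1. Leftover rounds present an unused key with value $0$, where the layer's gain is at most $0$.

A *sweep* presents keys $1,\dots,n$ in order, each with a fresh sign as its value. A sign is *fair* if its mean is $0$ and *biased* if its mean is $\frac12$. A prediction $a$ has expected gain $-a^2$ on a fair sign and $a-a^2$ on a biased one. Information is measured in nats.

**Lemma A.1 (One more biased key is hard to notice).** *Consider $K$ sweeps, possibly with auxiliary coins drawn between values. Suppose that sweep $b$ and a variable $Y_b$ produced at its end depend on the past only through $Y_{b-1}$. Suppose also that $Y_0$ is fixed and each $Y_b$ takes at most $2^B$ values.*

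*Fix $A\subseteq[n]$ with $|A|\le n/2$. Under $P_0$, all keys outside $A$ are fair. Under $P_i$, for $i\notin A$, the rules are the same except that key $i$ is always biased. Let $U_{b,i}$ be everything drawn in sweep $b$ before the value of key $i$. Then for all $[0,1]$-valued functions $\psi_i$ of $(U_{b,i},Y_b)_{b\le K}$,*

$$\operatorname*{avg}_{i\notin A}\ \big(\mathbb E_i\psi_i-\mathbb E_0\psi_i\big)\le\sqrt{KB/(2n)} .$$

*Proof.* Apply the chain rule to $\mathrm{KL}(P_0\|P_i)$ for the sequence $(U_{b,i},Y_b)_b$. Given $Y_{b-1}$, the variable $U_{b,i}$ has the same law under both measures.

Let $X_{b,i}$ be the value of key $i$ in sweep $b$, and put $z=\mathbb E_0[X_{b,i}\mid Y_{b-1},U_{b,i},Y_b]$. Given $(Y_{b-1},U_{b,i})$, the likelihood ratio $P_i/P_0$ of $Y_b$ is $1+z/2$. We have $\mathbb E_0z=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. So sweep $b$ contributes at most

$$\tfrac14\mathbb E_0z^2\le\tfrac12 I_0(X_{b,i};Y_b\mid Y_{b-1},U_{b,i}),$$

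where the inequality is Pinsker's.

Since $U_{b,i+1}$ contains $(U_{b,i},X_{b,i})$, these informations sum over $i$ to at most the entropy of $Y_b$, which is at most $B$. The divergences therefore sum to at most $KB/2$ over at least $n/2$ keys. Pinsker's and Jensen's inequalities finish the proof. □

Let $\hat v_{b,i}$ be the prediction on key $i$ in sweep $b$, and put $Q=\mathbb E\sum_b\sum_{i\notin A}\hat v_{b,i}^2$, where $A$ may be random. Cauchy–Schwarz and completing the square give

$$\mathbb E\operatorname*{avg}_{i\notin A}\sum_b|\hat v_{b,i}|\le\sqrt{2KQ/n},\qquad Q-\beta\sqrt Q\ge-\beta^2/4\quad\text{for all }\beta. \tag{2}$$

### A.2 PROOF OF THEOREM 3.2 (LOWER BOUNDS)

**(a) Deterministic layers.** Take $N=m+\lfloor\log_2T\rfloor+1$ keys. Each pair of a round and a state determines the signs of the predictions on these keys, with $0$ counted as positive. There are at most $T2^m<2^N$ such patterns, so some $\sigma\in\{\pm1\}^N$ is not among them.

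In each round, present a key $i$ on which the current pattern differs from $\sigma$, with value $\sigma_i$. The layer never has positive gain. The table that agrees with $\sigma$ on the $s$ most frequent keys gains at least $sT/N$.

**(c) Oblivious streams.** If $m>T/8$, presenting $s$ distinct keys with fair signs gives $\mathbb ER_T\ge s/2$, which suffices. Otherwise put $K=\lfloor\sqrt{T/(8m)}\rfloor$ and $n=8Km$, so that $Kn\le T$.

Draw distinct uniform keys $i_1,\dots,i_s\in[n]$ and an independent uniform $J\in\{0,\dots,s\}$. Run $K$ sweeps in which exactly $i_1,\dots,i_J$ are biased. Let $Q_J$ be the expected sum of squared predictions on the other keys, given $J$. The layer's expected gain on those keys is $-Q_J$. The table with value $\frac12$ on the biased keys has expected gain $JK/4$.

By symmetry, the layer's expected gain on the biased keys is $J$ times its expected gain on $i_J$. Given $A=\{i_1,\dots,i_{J-1}\}$, this key is uniform outside $A$. Note that $a-a^2\le\min(|a|,\frac14)$. Apply Lemma A.1 with $Y_b$ the layer's state, $B=m$ and

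$$\psi_i=\frac4K\sum_b\min(|\hat v_{b,i}|,\tfrac14).$$

The lemma's bound equals $\frac14$, and $P_0$ is the stream with $J-1$ biased keys. By (2), the expected gain on $i_J$ is at most $K/16+\sqrt{2KQ_{J-1}/n}$. Hence

$$2\,\mathbb ER_T\ \ge\ \frac{3sK}{32}+\frac1{s+1}\sum_{J=0}^{s}\Big(Q_J-s\sqrt{2KQ_J/n}\Big)\ \ge\ \frac{3sK}{32}-\frac{s^2K}{2n}\ \ge\ \frac{sK}{32},$$

because $n\ge8s$.

**(b) Adaptive streams.** By (c), it remains to prove the bound $cTs^2/m^2$. Put

$$N=32m,\qquad K=\lceil64N/s\rceil,\qquad n=256KN,$$

so that $64N\le sK\le65N$. If $T<Kn=O(m^3/s^2)$, then $Ts^2/m^2=O(s\sqrt{T/m})$ and (c) suffices. Assume $T\ge Kn$.

*The stream.* Draw a uniform *pool* of $N$ keys from $[n]$, once. Then run $\lfloor T/(Kn)\rfloor$ phases of $K$ sweeps each. At the start of a phase, draw a fresh uniform ordering $i_1,\dots,i_N$ of the pool and an independent uniform $J\in\{0,\dots,N\}$.

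The keys $i_1,\dots,i_J$ are *active* in this phase and start out *live*. Live keys are biased and all others are fair. After a prediction $\hat v$ on a live key, the stream *kills* that key for the rest of the phase with probability $|\hat v|$.

Fix a phase, and let $Z$ be the layer's state at its start. Let $Q_J$ be the expected sum of squared predictions on inactive keys of $[n]$ during the phase, given $J$.

*Step 1: the layer gains little.* On a live key, the expected gain $\hat v-\hat v^2$ is at most the probability of a kill. There are at most $J$ kills, and $\mathbb EJ=N/2$. So the layer's expected gain in the phase is at most

$$N/2-\mathbb E_JQ_J. \tag{3}$$

*Step 2: earlier phases say little about the last active key.* The tuple $(i_1,\dots,i_N)$ is uniform among tuples of distinct keys. By the chain rule,

$$\sum_{j=1}^N I(Z;i_j\mid i_1,\dots,i_{j-1})\le m .$$

Let $\alpha_j$ be the expected total variation distance between the law of $i_j$ given $(Z,i_1,\dots,i_{j-1})$ and the uniform law on $[n]\setminus\{i_1,\dots,i_{j-1}\}$. Pinsker's and Jensen's inequalities give $\frac1N\sum_j\alpha_j\le\sqrt{m/(2N)}=\frac18$.

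*Step 3: kills are rare unless the layer bets heavily on fair keys.* Let $\kappa_j$ be the probability that $i_j$ is killed, given $J=j$. Condition on $Z$ and $i_1,\dots,i_{j-1}$, and put $A=\{i_1,\dots,i_{j-1}\}$. The phase depends on the pool only through $Z$, $A$ and $i_j$. At an expected cost of $\alpha_j$, we may therefore replace $i_j$ by a uniform $i\notin A$.

Let $P_0$ be the phase with active set $A$. Let $P_i$ be the same phase with key $i$ biased throughout. The phase with active set $A\cup\{i\}$ agrees with $P_i$ until $i$ is killed. So the probability of that kill is $\mathbb E_i\psi_i$, where

$$\psi_i=1-\prod_b(1-|\hat v_{b,i}|)\le\sum_b|\hat v_{b,i}| .$$

Apply Lemma A.1, taking $Y_b$ to be the layer's state together with the live subset of $A$. Then $B=m+N\le2N$, and the lemma's bound is at most $\frac18$. Since $J$ is independent of $Z$ and the ordering, averaging $P_0$ over $(Z,A)$ gives exactly the real phase with $J=j-1$. By (2),

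$$\kappa_j\le\alpha_j+\tfrac18+\sqrt{2KQ_{j-1}/n}.$$

The active keys are exchangeable given $J$. So the expected fraction of pool keys that stay live for the whole phase is

$$\varphi=\frac1{N+1}\sum_{j=1}^N\frac jN(1-\kappa_j)\ \ge\ \frac14-\mathbb E_J\sqrt{2KQ_J/n}. \tag{4}$$

*Step 4: a fixed table gains more.* Let $f$ equal $\frac18$ on a uniform $s$-subset of the pool, drawn once and never used by the stream. On one of its keys, $f$ has expected gain $\frac18\mathbf 1[\text{live}]-\frac1{64}$. Its expected gain in the phase is thus at least $sK(\varphi/8-1/64)$. By (2), (3) and (4), this exceeds the layer's expected gain by at least

$$\frac{sK}{64}-\frac N2+\mathbb E_J\Big[Q_J-\frac{sK}8\sqrt{\frac{Q_J}{128N}}\Big]\ \ge\ \frac N2-\frac{(sK)^2}{32768\,N}\ \ge\ \frac N3 .$$

There are at least $T/(2Kn)$ phases, so $\mathbb ER_T\ge T/(3072K^2)$. Finally, $K\le2080\,m/s$. □

### A.3 PROOF OF LEMMA 4.1 AND THEOREM 3.1(a)

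*Proof of Lemma 4.1.* The claimed bound is additive over the lifetimes of the key's purse, so consider one lifetime. Updating the counts multiplies the mass at $a$ by $e^{g(a,v)/8}$. This factor is concave in $a$ for $|a-v|\le2$. By Jensen's inequality, the total mass is multiplied by at most $e^{g(\hat v,v)/8}$. No other step increases the total mass. Hence the gain is at least $8\ln W$, where $W$ is the final purse.

To bound $W$ from below, follow one portion of the mass through the prefixes $I\in\mathcal D$ in order. For each prefix, the portion does the following:

- It leaves the purse when the entry opens, which costs a factor $\varepsilon$.
- It goes to the grid point nearest the mean of $I$, which costs a factor $1/(2T+1)$.
- It is multiplied by at least $e^{(H(I)-1)/8}$ during $I$.
- It returns to the purse at the end of $I$, which costs another factor $\varepsilon$.

Payments precede openings within a round, so this route exists even for adjacent prefixes. All other transfers and roundings together cost a factor of at least $(1-\varepsilon)^{T+1}\ge e^{-1/(8T)}$ per occurrence. Taking logarithms gives the stated bound.

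Purses and stakes lie between $\varepsilon/2$ and $e^{T/8}$. Floating-point numbers of $O(w)$ bits therefore suffice. □

*Proof of Theorem 3.1(a).* Take $M=\lfloor cm/w\rfloor$, so the block cache fits in $m$ bits. By (1), in each block it gains at most $\lambda$ less than the table on each of the table's keys. Its total gain on the other keys is at least $-1$. Thus $2R_T\le s\lambda\lceil T/M\rceil+O(1)$. If $M=0$, always predict $0$, which gives $R_T\le T/2=O(wT/m)$. □

### A.4 PROOF OF THEOREM 3.1(b) (SCOUT CACHE)

Take $M=\lfloor cm/w\rfloor$. If $M<4s\lambda D^2$, then $m=O(sw^4)$, and always predicting $0$ meets the bound. Otherwise put

$$p=\max\big\{4s\lambda D/M,\ D^{-1}\sqrt{M/T}\big\}\le1/D .$$

The layer uses $O(Mw)$ bits, which is at most $m$ for small $c$.

Index the scouts' coins by starting round, and draw them whether or not they are used. The expected number of heads in an epoch is at most $2pD\tau\le4M$. By Chernoff's bound, the layer halts with probability at most $T2^{-24M}\le1/T$. We may therefore analyze the layer that never halts, at a cost of $O(1)$.

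In that layer, a bettor's coin has no effect before the round of its bet. A watcher's coin has no effect before its window completes. So each coin may be drawn at that moment, after the stream has chosen $(k_t,v_t)$.

Let $P$ be the number of insertions, and let $F\le P/M$ be the number of times the cache is emptied. For a window $I$ of nominal length $d$, put $\eta(I)=(H(I)-\lambda)_+/d$ if it is complete and $\eta(I)=0$ otherwise. The window nominates its key with probability $p\eta(I)$, so

$$\mathbb EP\le p\,\mathbb E\sum_I\eta(I).$$

*Step 1: the bets pay for the insertions.* Let $r$ be the number of bets in a round. At most $d$ windows of length $d$ contain the round. So $r$ is a sum of independent indicators with mean at most $pD\le1$, and $\mathbb E[r\mathbf 1_{r>D}]\le1/D!$.

The gain is concave in the prediction, vanishes at $0$ and is at most $1$. Hence

$$g(\hat v_t,v_t)\ge\frac1D\sum_{\text{bets }a}g(a,v_t)-\frac rD\mathbf 1_{r>D}.$$

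The last term has expectation at most $1/(D\cdot D!)\le1/T$. Summing over rounds, the expected gain on uncached keys is at least $\frac pD\,\mathbb E\sum_IG(I)/d-1$.

By (1), $G(I)/d\ge\eta(I)-1/T$ for every window, complete or not. There are at most $TD$ windows. So the expected gain on uncached keys is at least

$$\mathbb EP/D-2. \tag{5}$$

*Step 2: a profitable spell has profitable windows.* Number a spell's occurrences consecutively, starting from a uniform offset modulo $2^{D-1}$. Partition them into maximal dyadic intervals. This gives at most $2D$ complete windows, and a given window of length $d$ is used with probability at most $1/d$. By subadditivity and averaging over the offset,

$$H(\text{spell})\le2D\lambda+\sum_{I\subseteq\text{spell}}\eta(I). \tag{6}$$

*Step 3: profitable windows lead to insertion.* Fix a starting round and follow its key. Let $\Lambda$ be the sum of $p\eta(I)$ over that key's windows completed so far. The process $e^{\Lambda}\mathbf 1[\text{no nomination yet}]$ is a nonnegative supermartingale. So $\Lambda$ exceeds $2\ln T$ without a nomination with probability at most $T^{-2}$.

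The round of the nomination adds at most $pD\le1$ to $\Lambda$. Take a union bound over starting rounds. With probability at least $1-1/T$, every maximal uncached stretch of every key has $\sum_I\eta(I)\le\lambda/p$.

*Step 4: summing.* Each key has at most $F+1$ stays in the cache, $F+1$ uncached stretches and $T/\tau+F+1$ spells. Work on the event of Step 3, and consider any table and any one of its keys. Add the table's gain on the key's uncached rounds to its advantage over the layer on the key's cached rounds. By (1) and (6), the total is at most

$$2D\lambda(T/\tau+F+1)+(F+1)(\lambda/p+\lambda)\le2D\lambda T/\tau+4\lambda(F+1)/p .$$

The layer's gain on all other cached keys is at least $-1$. These bounds hold for all tables at once. With (5),

$$2\,\mathbb ER_T\le\frac{2sD\lambda T}\tau+\frac{4s\lambda}p+\Big(\frac{4s\lambda}{pM}-\frac1D\Big)\mathbb EP+O(1).$$

The coefficient of $\mathbb EP$ is at most $0$ by the choice of $p$. The remaining terms are $O\big(s^2\lambda^2D^3T/M^2+s\lambda D\sqrt{T/M}\big)$, which proves the bound. □

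### A.5 PROOF OF THEOREM 3.1(c) (TIER CACHE)

Choose $q$ between $C_1w^4/m$ and $2C_1w^4/m$, with $1/q$ a power of two, and put $p=(qT)^{-1/2}$. Then $L+1\le w$ and $h_L\le4\lambda/p$. A hash function is a random polynomial of degree less than $4w$ over $\mathbb F_{2^w}$. It marks a key when the first $\log_2(1/q)$ bits of its value are zero.

The $w$ copies use $O(w^4/q)$ bits in all, which is at most $m$ for large $C_1$. The hypothesis $m\ge Csw^6$ ensures $128sw^2q\le1$.

Fix the stream and an optimal table $f$, with support $S$. Consider one copy, run without halting. Let $P_j$ count the arrivals at tier $j$ of keys outside $S$, and let $N_j$ count the marked ones among these arrivals. The arrival sequence at tier $j$ depends only on the admission coins and the hashes of lower tiers. It is therefore independent of the hash of tier $j$.

*Step 1: three likely events.* Each of the following fails with probability at most $\frac18$.

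(i) No key of $S$ is marked in any tier. This fails with probability at most $swq$.

(ii) $N_0\le8wqpT$, and $N_j\le8wqP_j$ for all $j\ge1$. Use Markov's inequality, conditioning on the arrival sequence when $j\ge1$, and a union bound.

(iii) No tier reaches $\lceil16w/q\rceil$ entries.

If (iii) fails, then from some round on, the next $\lceil16w/q\rceil$ distinct keys to arrive at some tier are all unmarked. We use the following bound of Bellare & Rompel (1994). For even $r\ge4$, a sum $X$ of $r$-wise independent $[0,1]$-valued variables with mean $\mu$ satisfies

$$\Pr[|X-\mu|\ge a]\le8\big((r\mu+r^2)/a^2\big)^{r/2}.$$

Take $r=4w$ and $a=\mu\ge16w$. A union bound over tiers and starting rounds gives failure probability at most $8wT(5/16)^{2w}\le\frac18$.

*Step 2: promotions earn gain.* Each arrival at tier $j\ge1$ closes an entry of tier $j-1$ with $H\ge h_{j-1}$. Entries of one key in one tier are disjoint, and $h_{j-1}-\lambda\ge h_j/4$. By Lemma 4.1, the gain on keys outside $S$ is at least $\Gamma-1$, where

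$$\Gamma=\max_{1\le j\le L}P_jh_j/4 .$$

*Step 3: keys of the table climb.* Condition on hashes satisfying (i) and on the admission coins of rounds whose key is outside $S$. Keys of $S$ cause no flushes, so all flush times are now fixed, and tier $j$ is flushed $N_j$ times. The coins of rounds with keys in $S$ are still independent.

Fix $y\in S$, and let $\Psi(t)$ be the gain of $f$ on $y$ up to round $t$. For an integer $n\ge1$, let $t_n$ be the first round with $\Psi\ge n$, or $\infty$ if there is none. Call $n$ a *record* if $t_n<\infty$. Gains are at most $1$ per round. So the record times are distinct occurrences of $y$, and $\Psi(t)<n+1$ for all $t\le t_n$.

Put $c_{-1}=0$ and $c_j=\sum_{i\le j}(h_i+1)\le3h_j$. Call a record $n$ *blocked* if, for some $j<L$, tier $j$ is flushed between $t_n$ and $t_{n+c_j}$. One flush of tier $j$ blocks at most $c_j$ records. So at most $3\sum_{j<L}h_jN_j$ records are blocked.

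**Claim.** *Suppose $n$ is unblocked, the coin at $t_n$ is heads, and $n+c_{L-1}$ is a record. Then $y$ arrives at tier $L$ during $[t_n,t_{n+c_{L-1}}]$.*

We show by induction on $j$ that $y$ arrives at tier $j$ during $[t_n,t_{n+c_{j-1}}]$. The case $j=0$ is the coin. After such an arrival at tier $j<L$, the key has an entry there, opened at some round $t'\le t_{n+c_{j-1}}$. This entry is not flushed before $t_{n+c_j}$. Moreover,

$$\Psi(t_{n+c_j})-\Psi(t')>c_j-c_{j-1}-1=h_j .$$

Since $H$ is at least the gain of the constant $f(y)$, the entry reaches its threshold by round $t_{n+c_j}$. This proves the claim.

The unblocked records are determined by the conditioning. So the following event fails with conditional probability at most $Te^{-ph_L}\le Te^{-\lambda}\le\frac18$.

(iv) For no $y\in S$ do $h_L$ successive unblocked records all have tails.

Thus (i)–(iv) hold together with probability at least $\frac12$. Assume that they do.

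*Step 4: the top tier collects the table's gain.* The flushes of tier $L$ cut time into $N_L+1$ eras. Consider an era that contains records of $y$, and let $b$ be the last of them. Let $n$ be the era's first unblocked record with heads, if there is one, and put $a=n+c_{L-1}$.

If there is no such $n$, or if $a\ge b$, the era contains at most $h_L+c_{L-1}$ unblocked records. Otherwise the claim gives a top-tier entry that is open from $t_a$ to the end of the era. Its prefix ending at $t_b$ has $H\ge b-a-1$, and the era contains at most $h_L+c_{L-1}$ unblocked records up to $a$.

Apply Lemma 4.1 to these prefixes. Each era contributes at least its number of unblocked records minus $h_L+c_{L-1}+1+\lambda\le3h_L$. There are at least $\Psi(T)-1$ records in all. With $\Delta=\sum_{j=0}^Lh_jN_j$, the gain on $y$ is therefore at least

$$\Psi(T)-3\Delta-4h_L .$$

*Step 5: summing.* By (ii), $\Delta\le16w\lambda qpT+32w^2q\Gamma$. Steps 2 and 4 show that this copy has

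$$2R_T\le3s\Delta+4sh_L-\Gamma+O(1)\le48sw\lambda qpT+16s\lambda/p+O(1).$$

The terms in $\Gamma$ drop out because $96sw^2q\le1$. The right side is $O(sw^2\sqrt{qT})=O(w^4s\sqrt{T/m})$, and by (iii) the copy does not halt.

With probability at least $1-2^{-w}\ge1-1/T$, one of the $w$ copies meets this bound. Round the copies' weights down as in §4.1. The Jensen step of Lemma 4.1 then shows that their weighted average gains at most $8\ln w+1$ less than the best copy. Since $R_T\le2T$ always, the remaining event adds $O(1)$ to the expectation. □
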